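# The Excess Risk of SGD for Pairwise Learning with Non-Smooth Loss: A Sharp $n^{-3/8}$ Rate Beyond Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Lei, Lyu and Ying (2021a) used stability to bound the excess risk of stochastic gradient descent (SGD) for pairwise learning with non-smooth convex losses. For $n$ examples, $T$ iterations and step size $\eta$, their bound contains the term $\eta\sqrt T$, which limits it to $n^{-1/4}$ after a constant number of passes. This term cannot be removed from the stability bound. We show that in the excess risk it can be replaced by $\eta T^{1/4}(1+T/n)e^{T/n}$ whenever the latter is smaller. Our bound holds with high probability on bounded and unbounded domains, with no Rademacher complexity and no factor $\ln n$. A lower bound shows that the exact dimension-free rate after a constant number of passes is $n^{-3/8}$. Together the bounds determine the worst-case risk for all $T\le n^2$, up to logarithms in the window $n\ll T<n\ln n$ and up to constants elsewhere.

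## 1 Introduction

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from a distribution $P$ on $\mathcal Z$. In pairwise learning a parameter $w$ is judged by a loss $\ell(w,z,z')$ on two examples, as in AUC maximization and metric learning. The classical gradient method for such losses pairs each new example with all earlier ones (Wang et al., 2012; Kar et al., 2013).

Yang et al. (2021a) studied this method for convex Lipschitz losses, with examples sampled from $S$ with replacement. They proved a stability bound $\tilde O(\eta\sqrt T+\eta T/n)$. On bounded domains they deduced the excess risk bound

$$\tilde O\Big(\frac1{\eta T}+\eta\sqrt T+\frac{\eta T}{n}+\frac1{\sqrt n}+\text{a Rademacher average}\Big).\tag{1}$$

For $T=n$ this is at best $n^{-1/4}$. On unbounded domains they obtained $\tilde O(n^{-1/3})$ with $T=n^{4/3}$.

We determine the excess risk of the same algorithm. Our contributions are the following.

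- We improve $\eta\sqrt T$ to $\eta T^{1/4}$ for $T=O(n)$, which gives the rate $n^{-3/8}$. The proof uses the most recently drawn examples as a validation set for a forecast of the current iterate.
- We prove that the exponent $1/4$ is exact. We also show that the advantage over (1) disappears after about $\frac14\ln n$ passes. The optimally tuned risk is therefore not monotone in $T$.
- For every $T$, we remove the Rademacher average, the factors $\ln n$ and $\ln T$, and the boundedness assumption. We also remove $\ln T$ from the stability bound.

**Other Related Work.** Later stability analyses of pairwise SGD with other sampling rules also contain $\eta\sqrt T$ (Lei et al., 2021; Yang et al., 2021b). A different, localized algorithm attains $n^{-1/2}$ with about $n$ gradients (Yang et al., 2021b). Our subject is the classical algorithm, for which we know of no earlier dimension-free bound polynomially below (1). Nguyen-Cung and Nguyen (2026) removed the factor $\ln n$ from the stability-based generalization bound of Bousquet et al. (2020). We use their theorem for large $T$, but it does not affect $\eta\sqrt T$.

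In pointwise learning, $\eta\sqrt T$ is necessary for stability (Bassily et al., 2020) and for the risk of full-batch descent (Amir et al., 2021; Livni, 2024). It is also necessary for with-replacement SGD after order $n\ln n$ steps (Vansover-Hager et al., 2025).

Several ingredients below come from earlier work. Amir et al. (2022) compared iterates with a population trajectory. Carmon et al. (2024) exploited the nonnegativity of Bregman divergences, and Koren et al. (2022) exploited first draws in with-replacement sampling. Our lower bound combines directions unseen by the sample (Shalev-Shwartz et al., 2009), an unstable maximum (Bassily et al., 2020; Amir et al., 2021), and a record of the sample stored in the iterate (Koren et al., 2022; Livni, 2024).

## 2 Main Results

Let $\mathcal W\subseteq\mathbb R^d$ be closed and convex with $0\in\mathcal W$, and let $\Pi$ be the projection onto it. We write $|\cdot|$ for the Euclidean norm. The loss is measurable and integrable. It is convex and $G$-Lipschitz in $w\in\mathbb R^d$, and $\partial\ell$ is a measurable choice of subgradient. A loss given only on $\mathcal W$ can be extended by infimal convolution with $G|\cdot|$.

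Let $R(w)=\mathbb E\,\ell(w,z,z')$ for independent $z,z'\sim P$. We assume that $R$ has a minimizer $w_*$ in $\mathcal W$ and put $\epsilon_{\rm risk}(w)=R(w)-R(w_*)$.

> **Algorithm 1** (as in Yang et al., 2021a). Draw $i_1,\dots,i_{T+1}$ independently and uniformly from $[n]$, and set $w_1=0$. For $t=1,\dots,T$, let
> $$w_{t+1}=\Pi\Big(w_t-\frac\eta t\sum_{k=1}^t\partial\ell(w_t,z_{i_{t+1}},z_{i_k})\Big).$$
> Output $\bar w_T=\frac1T\sum_{t=1}^Tw_t$.

Throughout, $n\ge2$, $K=T/n$ is the number of passes, and $\kappa=1+K$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

### 2.1 Stability and Excess Risk Analysis

We first record how far stability can go.

**Theorem 1.** *Run Algorithm 1 with the same indices on two samples that differ in one example. For any $\gamma\in(0,1)$, with probability at least $1-\gamma$,*

$$\max_{t\le T+1}|w_t-w_t'|\le G\eta\Big(2\sqrt T+\frac{16e(T+1)}n+8\ln\frac1\gamma\Big).$$

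The proof is in Appendix A.1. When $\ell$ ignores $z'$, Algorithm 1 is pointwise SGD. The lower bound of Bassily et al. (2020) therefore shows that the first two terms have the optimal order for $T\ge n$. Our main theorem goes below them.

**Theorem 2.** *For any $T\ge1$, $\eta>0$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$ over the sample and the indices,*

$$\epsilon_{\rm risk}(\bar w_T)\lesssim\frac{|w_*|^2}{\eta T}+G^2\eta\Big(\min\big\{\kappa e^{K}T^{1/4},\sqrt T\big\}+\frac Tn\Big)\ln\frac e\gamma .$$

*In particular, let $|w_*|\le D$ and $p=\ln(e/\gamma)$.*

- *If $T=n$ and $\eta=D/(Gn^{5/8}\sqrt p)$, the bound is $O(GD\sqrt p\,n^{-3/8})$.*
- *If $T=n^2$ and $\eta=D/(Gn^{3/2}\sqrt p)$, the bound is $O(GD\sqrt{p/n})$.*

Up to a universal constant, Theorem 2 implies Theorems 2 and 3 of Yang et al. (2021a). On unbounded domains, one pass already improves on their rate $n^{-1/3}$.

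The main new argument concerns the first entry of the minimum and is given in Section 3.2. The second entry follows from our comparison lemma and known stability tools; see Appendix A.2.

### 2.2 Lower Bounds

Let $\mathcal E(n,T,\eta)$ be the supremum of $\mathbb E\,\epsilon_{\rm risk}(\bar w_T)$ over all dimensions, domains, distributions, losses and subgradient choices with $G=1$ and $|w_*|\le1$. Put

$$\Psi=\min\{e^KT^{1/4},\sqrt T\}.$$

**Theorem 3.** *For $n,T\ge4$ and $\eta>0$,*

$$\mathcal E(n,T,\eta)\gtrsim\min\Big\{1,\frac1{\eta T}\Big\}+\kappa^{-3/2}\eta\Psi .$$

*The factor $\kappa^{-3/2}$ can be omitted if $K\ge\ln n$. The instances have $\mathcal W=\mathbb R^d$, and the unit ball can be used instead if $\eta\le T^{-1/2}$.*

Integrating the tail in Theorem 2, and noting that $T/n\le\Psi$ for $T\le n^2$, gives the following.

**Corollary 1.** *Let $n\ge4$, $4\le T\le n^2$ and $\eta T\ge1$. Then $\mathcal E(n,T,\eta)$ has order*

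$$\frac1{\eta T}+\eta\min\{e^{T/n}T^{1/4},\sqrt T\}.$$

*This holds up to constants if $T=O(n)$ or $T\ge n\ln n$, and up to powers of $\ln n$ otherwise.*

Optimizing over $\eta$ gives these rates.

| Iterations $T$ | Best rate from (1) | $\inf_\eta\mathcal E(n,T,\eta)$ |
|---|---|---|
| $\Theta(n)$ | $\tilde O(n^{-1/4})$ | $\Theta(n^{-3/8})$ |
| $cn\ln n$, $0<c\le\frac14$ | $\tilde O(n^{-1/4})$ | $\tilde\Theta(n^{-3/8+c/2})$ |
| $n\ln n\le T\le n^2$ | $\tilde O(T^{-1/4})$ | $\Theta(T^{-1/4})$ |

The worst-case accuracy of one pass is thus lost with further passes, and is not regained until $T$ has order $n^{3/2}$.

## 3 Main Proofs for Theorems 2 and 3

Replacing $(\ell,\eta)$ by $(\ell/G,G\eta)$, we may assume $G=1$. Put $D=|w_*|$, $\xi_t=z_{i_t}$, and

$$\hat P_tg=\frac1t\sum_{k=1}^tg(\xi_{t+1},\xi_k).$$

We use two filtrations,

$$\mathcal F_t=\sigma(i_1,\xi_1,\dots,i_t,\xi_t)\subseteq\mathcal G_t=\sigma(S,i_1,\dots,i_t).$$

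The iterate $w_t$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the examples whose indices have not been drawn are i.i.d. from $P$. We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$, with $q\ge2$ arbitrary.

### 3.1 A Comparison Lemma

**Lemma 1** (Rio, 2009). *Martingale differences $X_i$ in $\mathbb R^d$ satisfy*

$$\Big\|\max_j\Big|\sum_{i\le j}X_i\Big|\Big\|_q\le2\sqrt q\,\Big(\sum_i\|X_i\|_q^2\Big)^{1/2}.$$

Rio's inequality is $\|\sum X_i\|_q^2\le(q-1)\sum\|X_i\|_q^2$ for scalars. Taking inner products with an independent Gaussian vector extends it to $\mathbb R^d$, and Doob's inequality supplies the maximum.

**Lemma 2.** *Let $0\le s<s+a\le T$. For $s<r\le s+a$, let $g_r:\mathcal Z^2\to\mathbb R^d$ be $\mathcal F_s$-measurable with $|g_r|\le1$, and let $|\bar g_r-\mathbb E[\hat P_rg_r\mid\mathcal F_s]|\le2/n$. Suppose that bounded $\mathcal G_r$-measurable vectors $\delta_r$ and random numbers $\beta_r\ge0$ satisfy $|\delta_{s+1}|\le\eta$ and*

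$$|\delta_{r+1}|^2+2\eta\beta_r\le|\delta_r|^2+5\eta^2-2\eta\langle\delta_r,\hat P_rg_r-\bar g_r\rangle.\tag{2}$$

*Then*

$$\big\|\max_r|\delta_r|\big\|_q\lesssim\eta\sqrt{q\kappa a},\qquad\Big\|\sum_r\beta_r\Big\|_q\lesssim\eta q\kappa a .$$

*If instead $g_r$ is $\mathcal G_s$-measurable and $\bar g_r=\mathbb E[\hat P_rg_r\mid\mathcal G_s]$, the same bounds hold with $\kappa$ replaced by $1$.*

*Proof.* Write $\hat P_rg_r-\bar g_r=M_r+e_r$, where $M_r=\hat P_rg_r-\mathbb E[\hat P_rg_r\mid\mathcal G_r]$. With $\psi(z')=\frac1n\sum_ig_r(z_i,z')$, we have

$$\mathbb E[\hat P_rg_r\mid\mathcal G_r]=\frac1r\sum_{k\le r}\psi(\xi_k),\qquad
\mathbb E[\hat P_rg_r\mid\mathcal G_s]=\frac1r\sum_{k\le s}\psi(\xi_k)+\frac{r-s}{rn}\sum_j\psi(z_j).$$

By Lemma 1, their difference has $L_q$ norm $\lesssim\sqrt{q(r-s)}/r\le\sqrt{q/(r-s)}$.

Given $\mathcal F_s$, changing one undrawn example changes the second expression by at most $4/n$. Lemma 1, applied to its Doob martingale, shows that it is within $O(\sqrt{q/n})$ of $\mathbb E[\hat P_rg_r\mid\mathcal F_s]$ in $L_q$. Hence

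$$\sum_r\|e_r\|_q\lesssim\sqrt q\,(\sqrt a+a/\sqrt n)\lesssim\sqrt{q\kappa a}.$$

In the second case of the lemma the term $a/\sqrt n$ is absent.

Let $\Delta=\max_r|\delta_r|$. Summing (2) shows that both $\Delta^2$ and $2\eta\sum\beta_r$ are at most

$$6\eta^2a+2\eta\max_j\Big|\sum_{r\le j}\langle\delta_r,M_r\rangle\Big|+2\eta\Delta\sum_r|e_r|.$$

By Lemma 1 and Hölder's inequality, this has $L_q$ norm $\lesssim\eta^2a+\eta\sqrt{q\kappa a}\,\|\Delta\|_{2q}$. Solving the resulting quadratic inequality for $\|\Delta\|_{2q}$ gives both claims. ∎

One instance of (2) will be used twice. Suppose that

$$\tilde w_{r+1}=\Pi(\tilde w_r-\eta\bar g_r),\qquad g_r=\partial\ell(\tilde w_r,\cdot,\cdot),\qquad|\bar g_r|\le1.\tag{3}$$

Then $\delta_r=w_r-\tilde w_r$ satisfies (2) with $\beta_r=0$, because $\Pi$ is nonexpansive and subgradients are monotone.

### 3.2 Proof of Theorem 2 for Few Passes

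Here we assume $\kappa e^K\le T^{1/4}$, so that the minimum equals its first entry. Set

$$a=\lceil e^KT^{3/4}\rceil\le T,\qquad\rho=e^{-K}/2 .$$

**Step 1: a deterministic reference path.** Let $v_1=0$ and

$$v_{t+1}=\arg\min_{v\in\mathcal W}\Big\{R(v)+\frac{|v-v_t|^2}{2\eta}\Big\},\qquad d_t=\frac{v_t-v_{t+1}}\eta .$$

By optimality, $R$ has a subgradient $\bar g_t$ at $v_{t+1}$ with $\langle\bar g_t-d_t,w-v_{t+1}\rangle\ge0$ for all $w\in\mathcal W$. Taking $w=v_t$ gives $|d_t|\le1$.

Every subgradient of an expectation of finite convex functions is the expectation of a measurable choice of subgradients (Shapiro et al., 2009, Chapter 7). So $\bar g_t=\mathbb E\,g_t(z,z')$, where $g_t(z,z')$ is a subgradient of $\ell(\cdot,z,z')$ at $v_{t+1}$. After a change on a null set, this holds for every pair. Define

$$b_t(w,z,z')=\ell(w,z,z')-\ell(v_{t+1},z,z')-\langle g_t(z,z')-\bar g_t+d_t,\,w-v_{t+1}\rangle .$$

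This function is convex and $4$-Lipschitz in $w$. On $\mathcal W$ it satisfies $0\le b_t\le4|w-v_{t+1}|$. Its population mean is

$$B_t(w)=R(w)-R(v_{t+1})-\langle d_t,w-v_{t+1}\rangle.\tag{4}$$

The inequality $B_t(w_*)\ge0$ gives $2\eta\,\epsilon_{\rm risk}(v_{t+1})\le|v_t-w_*|^2-|v_{t+1}-w_*|^2$. The inequalities $B_r(v_r)\ge0$ give $\epsilon_{\rm risk}(v_{t+1})\ge\eta\sum_{r=t+1}^T|d_r|^2$. Therefore

$$|v_t-w_*|\le D,\qquad\eta\sum_{t\le T}(t-1)|d_t|^2\le\sum_{t\le T}\epsilon_{\rm risk}(v_{t+1})\le\frac{D^2}{2\eta}.\tag{5}$$

**Step 2: the training value of $b_t$ is small.** Put $\delta_t=w_t-v_t$ and $\beta_t=\hat P_tb_t(w_t,\cdot,\cdot)\ge0$. The update rule and convexity give

$$|\delta_{t+1}|^2\le|w_t-v_{t+1}|^2+\eta^2-2\eta\big(\beta_t+\langle\hat P_tg_t-\bar g_t+d_t,w_t-v_{t+1}\rangle\big).$$

Since $w_t-v_{t+1}=\delta_t+\eta d_t$, we have $|w_t-v_{t+1}|^2-2\eta\langle d_t,w_t-v_{t+1}\rangle\le|\delta_t|^2$. Together with $|\hat P_tg_t-\bar g_t|\le2$, this proves (2).

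Two indices coincide with probability $1/n$, so $|\mathbb E\hat P_tg_t-\bar g_t|\le2/n$. Lemma 2 with $s=0$ now gives, for every $t\le T$,

$$\Big\|\max_{r\le t}|w_r-v_{r+1}|\Big\|_q\lesssim\eta\sqrt{q\kappa t},\qquad\Big\|\sum_{r\le T}\beta_r\Big\|_q\lesssim\eta q\kappa T.\tag{6}$$

The second bound does not involve $D$. This matters because Step 4 multiplies it by a large factor.

**Step 3: forecasting the iterate.** For $a<t\le T$, let

$$m_t=\mathbb E[w_t\mid\mathcal F_{t-a}]\in\mathcal W,\qquad\zeta_t=w_t-m_t .$$

Fix $t$ and put $s=t-a$. Run (3) from $\tilde w_{s+1}=w_s$ with $\bar g_r=\mathbb E[\hat P_rg_r\mid\mathcal F_s]$. This path is $\mathcal F_s$-measurable, and $|w_{s+1}-\tilde w_{s+1}|\le\eta$. Lemma 2, Jensen's inequality and (6) give

$$\|\zeta_t\|_q\le2\|w_t-\tilde w_t\|_q\lesssim\eta\sqrt{q\kappa a},\qquad\|m_t-v_{t+1}\|_q\lesssim\eta\sqrt{q\kappa t}.\tag{7}$$

Within each residue class modulo $a$, the $\zeta_t$ are martingale differences, and there are at most $T/a$ of them. Apply Lemma 1 to each class. For any $\mathcal F_{t-a}$-measurable vectors $h_t$ with $|h_t|\le4$, we obtain

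$$\Big\|\frac1T\sum_{t>a}\zeta_t\Big\|_q+\Big\|\frac1T\sum_{t>a}\langle h_t,\zeta_t\rangle\Big\|_q\lesssim\frac{\eta q\sqrt\kappa\,a}{\sqrt T}.\tag{8}$$

**Step 4: validation on fresh pairs.** Let $U_k$ be the fraction of $[n]$ missing from $i_1,\dots,i_k$, and put $I_k=\mathbb 1[U_{k-1}\ge\rho]$. Let $\omega_k=1/U_{k-1}$ if $I_k=1$ and $i_k$ is drawn for the first time, and let $\omega_k=0$ otherwise. Then $0\le\omega_k\le1/\rho$. For any bounded $\mathcal F_{k-1}$-measurable function $\varphi$ on $\mathcal Z$,

$$\mathbb E\Big[\omega_k\varphi(\xi_k)-I_k\int\varphi\,dP\ \Big|\ \mathcal F_{k-1}\Big]=0.\tag{9}$$

On the event $\Omega=\{U_T\ge\rho\}$ we have $I_k=1$ for all $k\le T+1$.

For $t>a$ define

$$f_t(w,z')=\int b_t(w,z,z')\,dP(z),\qquad Y_t=\frac1a\sum_{k=t-a+1}^t\omega_kf_t(w_t,\xi_k),$$

$$Z_t=\frac1a\sum_{k=t-a+1}^t\omega_{t+1}\omega_k\,b_t(w_t,\xi_{t+1},\xi_k).$$

Since $b_t\ge0$, we have $Z_t\le T\beta_t/(a\rho^2)$. By (9), the variables $Z_t-I_{t+1}Y_t$ are martingale differences. They are bounded in absolute value by $4|w_t-v_{t+1}|/\rho^2$. Lemma 1 and (6) yield

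$$\Big\|\frac{\mathbb 1_\Omega}T\sum_{t>a}Y_t\Big\|_q\lesssim\frac{\eta q\kappa T}{a\rho^2}+\frac{\eta q\sqrt\kappa}{\rho^2}\lesssim\frac{\eta q\kappa T}{a\rho^2}.\tag{10}$$

Next let $f_t'$ be a measurable subgradient of $f_t$ in $w$, and put $h_t=\int f_t'(m_t,z')\,dP(z')$. Define

$$\alpha_t=\frac1a\sum_{k=t-a+1}^t\big(\omega_kf_t(m_t,\xi_k)-I_kB_t(m_t)\big),\qquad
\alpha_t'=\frac1a\sum_{k=t-a+1}^t\big(\omega_kf_t'(m_t,\xi_k)-I_kh_t\big).$$

The forecast $m_t$ is $\mathcal F_{t-a}$-measurable, so both are martingale sums by (9). Lemma 1 and (7) give

$$\|\alpha_t\|_q\lesssim\frac{\eta q}\rho\sqrt{\frac{\kappa T}a},\qquad
\|\langle\alpha_t',\zeta_t\rangle\|_q\le\|\alpha_t'\|_{2q}\|\zeta_t\|_{2q}\lesssim\frac{\eta q\sqrt\kappa}\rho .$$

Both bounds are dominated by the right side of (10). On $\Omega$, convexity of $f_t$ at $m_t$ gives

$$Y_t\ge B_t(m_t)+\alpha_t+\langle h_t+\alpha_t',\zeta_t\rangle .$$

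Combining this with (8) and (10), we obtain

$$\Big\|\frac{\mathbb 1_\Omega}T\sum_{t>a}B_t(m_t)\Big\|_q\lesssim\eta q\kappa\Big(\frac T{a\rho^2}+\frac a{\sqrt T}\Big)\lesssim\eta q\kappa e^KT^{1/4}.\tag{11}$$

**Step 5: conclusion.** Put $m_t=v_{t+1}$ for $t\le a$, and let $\bar m=\frac1T\sum_{t\le T}m_t$. Lipschitz continuity, convexity, (4) and (5) give

$$\epsilon_{\rm risk}(\bar w_T)\le|\bar w_T-\bar m|+\frac{D^2}{2\eta T}+\frac1T\sum_{t>a}B_t(m_t)+\frac1T\sum_{t>a}|d_t|\,|m_t-v_{t+1}|.$$

By (6) and (8), the first term has $L_q$ norm $\lesssim\eta q\sqrt\kappa\,a/\sqrt T$. By (7), (5) and Cauchy–Schwarz, the last term has $L_q$ norm

$$\lesssim\frac{\eta\sqrt{q\kappa}}T\sum_{t=2}^T\sqrt t\,|d_t|\lesssim D\sqrt{\frac{q\kappa}T}\le\frac{D^2}{\eta T}+\eta q\kappa .$$

With (11), this proves

$$\|\mathbb 1_\Omega\,\epsilon_{\rm risk}(\bar w_T)\|_q\lesssim\frac{D^2}{\eta T}+\eta q\kappa e^KT^{1/4}.\tag{12}$$

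It remains to treat $\Omega^c$. Since $nK=T\ge e^{4K}\ge4K+8K^2$, we have $K/(n-1)\le1/8$. Thus

$$\mathbb EU_T=(1-1/n)^T\ge e^{-K-K/(n-1)}\ge\tfrac78e^{-K}.$$

Changing one index changes $U_T$ by at most $1/n$. McDiarmid's inequality gives

$$\mathbb P(\Omega^c)\le\exp\Big(-\frac T{4K^2e^{2K}}\Big)\le e^{-\sqrt T/4}.$$

By (5), we always have $\epsilon_{\rm risk}(\bar w_T)\le D^2/(2\eta T)+\max_t|w_t-v_{t+1}|$. Hölder's inequality, (6) and $e^{-x}\le x^{-1/2}$ give

$$\Big\|\mathbb 1_{\Omega^c}\max_t|w_t-v_{t+1}|\Big\|_q\lesssim e^{-\sqrt T/(8q)}\eta\sqrt{q\kappa T}\lesssim\eta q\sqrt\kappa\,T^{1/4}.$$

So (12) holds without the indicator. Markov's inequality with $q=2\ln(e/\gamma)$ completes the proof. ∎

### 3.3 Proof of Theorem 3

For the first term, take $d=1$ and $\ell(w)=\sigma|w-1|$ with $\sigma=\min\{1,1/(2\eta T)\}$. All iterates lie in $[0,1/2]$, so the excess risk is at least $\sigma/2$.

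For the second term, we make the algorithm repeatedly create coordinates that no example drawn so far penalizes. Only pairs of later examples can remove such a coordinate, and those pairs have small weight in the update.

**The loss.** Fix an integer $1\le L\le T/4$, and let

$$\mathcal T=\{T-2L+1,\dots,T-L\},\qquad a=\min\big\{L,\lfloor L^{1/4}\sqrt T\,e^{(T-2L)/n}\rfloor\big\}\ge\sqrt L .$$

Let $P$ be uniform on $[N]$, where $N=4T$. Write $w=(\mu,x,y)$, with $\mu\in\mathbb R^N$ and with $x,y$ indexed by the pairs $j=(A,t)$, $A\subseteq[N]$, $t\in\mathcal T$. Choose $\lambda\in(0,1/16]$ so small that $\theta=2\eta\lambda T$ satisfies $\theta\sqrt N\le1/2$. Define

$$\ell(w,z,z')=\lambda\big[(\theta-\mu_z)_++(\theta-\mu_{z'})_+\big]+\frac12\max_j(-x_j-y_j)_++\frac{\mathbb 1[z\ne z']}{8\sqrt L}\max_J\sum_{j\in J}x_j .$$

Here $J$ ranges over sets of at most $L$ indices $(A,t)$ with $z,z'\notin A$, including the empty set.

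The loss is nonnegative and convex, with Lipschitz constant at most $2\lambda+1/\sqrt2+1/8<1$. It vanishes at $w_*=(\theta\mathbf 1,0,0)$, which has norm at most $1/2$.

**The trajectory.** The coordinates of $\mu$ in $w_1,\dots,w_T$ stay below $\theta$. At $w_t$ they sum to $2\eta\lambda(t-1)$, and for $t\ge2$ their support is $A_t=\{\xi_1,\dots,\xi_t\}$. Thus $t$ and $A_t$ can be read from $w_t$. The following subgradient choices are therefore functions of $(w,z,z')$.

- For the second term, suppose that $x+y\ge0$. If $t\in\mathcal T$ and $x_j+y_j=0$ for $j=(A_t,t)$, use the gradient of $-(x_j+y_j)/2$. Otherwise use $0$.
- For the third term, suppose that at most $L$ coordinates of $x$ are positive. Use the set $J$ of all eligible positive coordinates.

Elsewhere, use any measurable choice.

By induction, only the coordinates $j_t=(A_t,t)$ with $t\in\mathcal T$ ever become nonzero. Step $t$ sets $x_{j_t}=y_{j_t}=\eta/2$. Afterwards $y_{j_t}$ is constant, while $x_{j_t}$ decreases only when positive, by at most $\eta/(8\sqrt L)$ per step. Hence $x_{j_t}\ge-\eta/(8\sqrt L)$, and both suppositions above persist.

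Also $|w_t|^2\le\theta^2+L\eta^2/2$. When $\eta\le T^{-1/2}$, projection onto the unit ball is therefore inactive.

**The lifetime of a coordinate.** Fix $t\in\mathcal T$. At step $r>t$, the pair $(\xi_{r+1},\xi_k)$ can act on $x_{j_t}$ only if $k>t$ and $i_k,i_{r+1}$ are distinct indices missing from $i_1,\dots,i_t$. This has probability at most $(1-2/n)^t\le e^{-2t/n}$.

Since $t>T-2L\ge T/2$, the expected total decrease during the steps $t<r<t+a$ is at most

$$\frac\eta{8\sqrt L}\sum_{r=t+1}^{t+a-1}\frac{r-t}r\,e^{-2t/n}\le\frac{\eta a^2e^{-2(T-2L)/n}}{8\sqrt L\,T}\le\frac\eta8 .$$

So $x_{j_t}$ has mean at least $3\eta/8$ in each of $w_{t+1},\dots,w_{t+a}$, and $t+a\le T$. There are at most $2L$ later iterates. The $x$-block $\bar x$ of $\bar w_T$ thus satisfies

$$\mathbb E\,\bar x_{j_t}\ge\frac1T\Big(\frac{3\eta a}8-\frac{\eta\sqrt L}4\Big)\ge\frac{\eta a}{8T}.$$

**The risk.** Two test examples are distinct and lie outside $A_T$ with probability at least $\frac34\cdot\frac{3T-1}{4T}\ge\frac12$. For such a pair, $J=\{j_t:t\in\mathcal T\}$ is eligible. Since the loss is nonnegative,

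$$\mathbb E\,\epsilon_{\rm risk}(\bar w_T)\ge\frac{\eta a\sqrt L}{128\,T}\gtrsim\eta\min\Big\{\frac{L^{3/2}}T,\ \frac{L^{3/4}}{\sqrt T}\,e^{(T-2L)/n}\Big\}.$$

Take $L=\lfloor\min\{n,T\}/4\rfloor$. Then $L\ge T/(8\kappa)$ and $2L/n\le1/2$, so the bound is $\gtrsim\kappa^{-3/2}\eta\Psi$.

If $K\ge\ln n$, take $L=\lfloor T/4\rfloor$ instead. Now $T=nK\le e^{2K}$, so $e^{(T-2L)/n}\ge e^{K/2}\ge T^{1/4}$. The bound is then $\gtrsim\eta\sqrt T\ge\eta\Psi$.

Finally, the larger of the lower bounds for the two instances is at least half their sum. ∎

## 4 Applications

**Online Pairwise Learning.** In the setting of Wang et al. (2012) and Kar et al. (2013), the examples $\xi_t$ form an i.i.d. stream, and each is paired with all its predecessors. The guarantees in those papers involve covering numbers or Rademacher averages. Our results give the exact rate when no such complexity is controlled.

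**Corollary 2.** *For an i.i.d. stream, with $G=1$, $|w_*|\le1$, $T\ge4$ and $\eta T\ge1$, the worst-case expected excess risk of $\bar w_T$ is $\Theta(1/(\eta T)+\eta T^{1/4})$. The best constant step size gives $\Theta(T^{-3/8})$.*

*Proof.* Let $n\to\infty$ in Theorems 2 and 3. The indices are distinct with probability tending to one, and $|\bar w_T|\le\eta T$, so the expected risks converge. The losses in Section 3.3 do not depend on $n$ once $n\ge T$. ∎

Some restriction on the loss class is thus necessary for this algorithm to reach $T^{-1/2}$.

**AUC Maximization and Similarity Metric Learning.** Suppose that inputs have norm at most $X$. The hinge loss for AUC maximization is $2X$-Lipschitz on $\mathbb R^d$. The hinge loss for Mahalanobis metric learning is $4X^2$-Lipschitz in the Frobenius norm, with $\mathcal W$ the positive semidefinite cone.

Assume that a minimizer of norm at most $D$ exists. With $T=n^2$, Theorem 2 gives the respective rates $O(XD\sqrt{\ln(e/\gamma)/n})$ and $O(X^2D\sqrt{\ln(e/\gamma)/n})$, without any norm constraint on the iterates. We do not claim Theorem 3 for these particular losses.

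## 5 Conclusions

After a constant number of passes, the dimension-free excess risk of pairwise SGD with non-smooth convex losses is $\Theta(n^{-3/8})$. This is polynomially better than its stability suggests, and the advantage lasts for about $\frac14\ln n$ passes.

Our upper and lower bounds differ by a power of $1+T/n$ when $n\ll T<n\ln n$, and we do not address sharpness for $T>n^2$. The lower bound uses exponential dimension and a particular choice of subgradients. It would be interesting to know how small the dimension can be.

## A Supplementary

We keep the notation of Section 3, including $G=1$.

### A.1 Proof of Theorem 1

We start from the recursion of Bassily et al. (2020). Consider two projected subgradient runs from $0$ whose averaged losses at step $t$ differ in at most a fraction $\pi_t$ of their terms. By monotonicity of subgradients, their difference satisfies

$$|\delta_{t+1}|^2\le|\delta_t|^2+4\eta^2+4\eta\pi_t|\delta_t|.$$

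Summing and solving for the maximum gives

$$\max_{t\le T+1}|\delta_t|\le2\eta\sqrt T+4\eta\sum_{t\le T}\pi_t.\tag{13}$$

Let $X_k$ indicate that $i_k$ is the index of the differing example. For Algorithm 1 we have $\pi_t\le X_{t+1}+\frac1t\sum_{k\le t}X_k$. Therefore

$$\sum_{t\le T}\pi_t\le\sum_{k\le T+1}c_kX_k,\qquad c_k=2+\ln\frac{T+1}k .$$

By independence,

$$\mathbb E\exp\Big(\frac12\sum_kc_kX_k\Big)\le\exp\Big(\frac en\sum_{k\le T+1}\sqrt{\frac{T+1}k}\Big)\le\exp\Big(\frac{2e(T+1)}n\Big).$$

Thus $\sum_t\pi_t\le4e(T+1)/n+2\ln(1/\gamma)$ with probability at least $1-\gamma$. Substituting in (13) proves the theorem. ∎

### A.2 Proof of Theorem 2 for Many Passes

We prove the bound with the entry $\sqrt T$, for every $T$. We need the following result.

**Lemma A.1** (Nguyen-Cung and Nguyen, 2026). *Consider a deterministic algorithm trained on $m$ i.i.d. examples, with a pointwise loss taking values in an interval of length $M$. Suppose that replacing one training example changes the loss at every test point by at most $\beta$. Then the generalization gap has $L_q$ norm $\lesssim\beta q+M\sqrt{q/m}$ for all $q\ge2$.*

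Let $p=\ln(e/\gamma)$ and $V_Sg=n^{-2}\sum_{i,j}g(z_i,z_j)$. Define the full-batch path

$$u_1=0,\qquad u_{t+1}=\Pi\big(u_t-\eta V_S\,\partial\ell(u_t,\cdot,\cdot)\big),\qquad\bar u=\frac1T\sum_{t\le T}u_t .$$

The usual telescoping argument gives

$$V_S\big[\ell(\bar u,\cdot,\cdot)-\ell(w_*,\cdot,\cdot)\big]\le\frac{D^2}{2\eta T}+\frac\eta2.\tag{14}$$

By (13) with $\pi_t\le2/n$, replacing one example moves $\bar u$ by at most $\beta=2\eta\sqrt T+8\eta T/n$.

The path $u_t$ has the form (3), and the second case of Lemma 2 applies with $s=0$. Combine this with (5), (6) and Markov's inequality. For a universal constant $C$, with probability at least $1-\gamma/2$,

$$|\bar w_T-\bar u|\le C\eta\sqrt{pT},\qquad|\bar u-w_*|\le H:=D+C\eta\sqrt{p\kappa T}.\tag{15}$$

Let $\tilde\ell(w,z,z')$ be $\ell(w,z,z')-\ell(w_*,z,z')$ clipped to $[-H,H]$. Its average over pairs $i\ne j$ is the mean, over permutations of $[n]$, of averages over $\lfloor n/2\rfloor$ disjoint pairs.

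For each permutation, treat these pairs as i.i.d. examples, conditioning on the remaining example if $n$ is odd. Lemma A.1 applies to $\bar u$ with stability $2\beta$ and $M=2H$. Including the diagonal pairs changes the average by at most $2H/n$. The triangle inequality in $L_q$ and Markov's inequality now give, with probability at least $1-\gamma/2$,

$$\mathbb E_{z,z'}\tilde\ell(\bar u,z,z')-V_S\tilde\ell(\bar u,\cdot,\cdot)\lesssim\beta p+H\sqrt{p/n}.$$

On the event (15), the clipping is inactive at $\bar u$. Moreover,

$$H\sqrt{p/n}\lesssim\frac{D^2}{\eta T}+\eta p\kappa .$$

Together with (14) and the first inequality of (15), this shows that with probability at least $1-\gamma$,

$$\epsilon_{\rm risk}(\bar w_T)\lesssim\frac{D^2}{\eta T}+\eta\Big(\sqrt T+\frac Tn\Big)p .$$

This covers the case $\kappa e^K>T^{1/4}$ and completes the proof of Theorem 2. ∎
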